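# Multiple Descent: The Price of Designing Your Own Generalization Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Min, Belkin and Karbasi showed that the loss of minimum-norm linear regression can rise and fall in any prescribed order as features are revealed. We determine how large these oscillations can be when the feature covariance has condition number at most $\kappa$. For every data distribution, $N$ ascents in the overparametrized regime have total height at most $\frac{\kappa-1}{2\pi}\ln N+O(\kappa)$ times the initial loss. For uncorrelated features and $n$ samples, the corresponding bound for all ascents together is $\frac{\kappa-1}{2}n+O(\kappa)$. Both bounds are sharp, including their leading constants. For independent features of bounded kurtosis, which include the original construction, the bound is $O(\kappa)$. We also characterize all attainable shapes of the curve by a semidefinite condition.

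## 1 Introduction

A generalization curve records the test loss of a learning method against the size of the model. Classical theory predicts a U-shape, and interpolating models add a second descent [2, 7]. Chen, Min, Belkin and Karbasi [3] showed that neither shape is forced. They fix the sample size $n$, reveal features one at a time, and fit the minimum-norm interpolator. From dimension $n+8$ on, a suitable distribution produces any prescribed sequence of ascents and descents.

Their construction uses features of very different scales. A descent comes from a feature of sufficiently small variance, and an ascent from one of sufficiently large variance. Some imbalance is necessary, since the noise-induced loss of isotropic features never increases in the overparametrized regime. The condition number $\kappa$ of the covariance is therefore the resource that a designer spends. We ask what it buys:

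- Which curves can be designed with condition number at most $\kappa$?
- How far can such a curve climb in total, and how many ascents of a given height can it have?
- What is lost if the features must be uncorrelated, or independent?

**Our Contribution.** We characterize the attainable shapes, up to closure, by a semidefinite condition that does not involve $n$ (Theorem 4). In particular, every pattern of ascents and descents is possible for every $\kappa>1$.

The heights of the ascents obey sharp laws. Put
$$\Psi(x)=\tfrac12\big(\sqrt{1+x^2}-1\big),$$
which is about $x^2/4$ for small $x$ and about $x/2$ for large $x$. The table gives the largest possible total height, relative to the loss at the start of the curve. The $O(1)$ terms are bounded by absolute constants.

| Features | Number of ascents | Largest total height | Result |
|---|---|---|---|
| arbitrary | $N$ | $\Psi\big(\frac{\kappa-1}{\pi}(\ln N+O(1))\big)$ | Theorem 2 |
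| uncorrelated | unlimited | $\Psi\big((\kappa-1)(n+O(1))\big)$ | Theorem 9 |
| independent, kurtosis at most 3 | unlimited | between $\frac{(\kappa-2)_+^2}{4(\kappa-1)}$ and $(6\kappa-7)_+$ | Theorem 13 |

Bounding each ascent separately gives only $(\kappa-1)N$. The first row shows that the truth is logarithmic in $N$. It also shows that a curve can climb an unbounded total distance with $\kappa=1.01$. By the last row, the features used in [3] admit no ascent at all at that condition number.

The upper bounds in the first two rows hold for each individual training set. They rest on the fact that the minimum-norm solution moves by orthogonal increments as features are revealed. This turns the total height into a triangular truncation of the covariance matrix.

## 2 Related Work

**Multiple Descent.** The closest work is [3], whose model we use. Several peaks also appear in risk bounds for kernel interpolation [11] and in regression with separated covariance scales [13]. Huang et al. [9] locate the peaks caused by rank-deficient heterogeneous Gaussian designs. Moisescu-Pareja and Dohmatob [14] obtain arbitrarily many peaks in linear random-feature models from subpopulations of very different scales. Some of our examples likewise use a small-scale, rank-deficient subpopulation. These works analyze particular families of distributions, while we optimize over all of them.

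**Limits on Designability.** Holzmüller [8] proved that the noise-induced loss is at least $n/(d+1-n)$ for every distribution with almost surely full-rank design, and noted that this limits the constructions of [3]. That bound concerns one dimension $d$ at a time. We know of no earlier sharp distribution-free bound on the oscillation of the curve.

**Triangular Truncation.** Our tools come from operator theory and systems theory. The logarithmic growth of triangular truncation is due to Kwapień and Pełczyński [10], and the constant $1/\pi$ to Angelos, Cowen and Narayan [1]. Lemmas 7 and 8 are versions of these facts, proved with circulants in the spirit of Mathias [12]. Lemmas 10 and 11 are modeled on Glover's bound for a transfer function by its Hankel singular values [5], and on the standard extremal examples with widely separated poles; see also [6]. The factorization in Lemma 12 is a form of orthogonal embedding [4]. We prove all the versions we need.

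## 3 Preliminaries and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $S\succ0$, put $\langle u,v\rangle_S=u^\top Sv$ and $\|v\|_S^2=v^\top Sv$. Vectors in $\mathbb R^d$ are padded with zeros when viewed in a larger space. Throughout, $\kappa>1$. An eigenvalue computation for a $2\times2$ matrix gives
$$\Psi(x)=\max_{s^2+t^2=1}(xst-s^2).\tag{1}$$
For $x>0$ the maximum is attained at some $s,t>0$.

**Problem Setup.** Let $x_1,\dots,x_n$ be i.i.d. from a distribution on $\mathbb R^D$ with finite second moment matrix $\Sigma=\mathbb E[xx^\top]\succ0$. All our examples are centered, and we call $\Sigma$ the covariance. The design matrix $A_d\in\mathbb R^{n\times d}$ contains the first $d$ features of the sample. Let $W_d\in\mathbb R^{D\times n}$ be the pseudoinverse $A_d^+$ padded with zero rows. The loss given the training inputs, and its expectation, are
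$$\widehat L_d=\operatorname{tr}(W_d^\top\Sigma W_d),\qquad L_d=\mathbb E\,\widehat L_d .$$
This $L_d$ is the loss studied in [3]: the excess risk caused by label noise of unit variance. Remark 1 treats nonzero signal.

We follow the curve from a starting dimension $d_0\ge n$. A distribution is **$\kappa$-admissible** if $\Sigma$ has condition number at most $\kappa$, the matrix $A_{d_0}$ has rank $n$ almost surely, and $L_{d_0}<\infty$. Multiplying all features by one constant does not change the loss. In upper bounds we may therefore assume $I\preceq\Sigma\preceq\kappa I$, or equivalently
$$\Sigma=S_B:=\tfrac{\kappa+1}{2}I-\tfrac{\kappa-1}{2}B,\qquad B=B^\top,\quad\|B\|\le1 .$$

**Total Height.** For a curve $\ell=(\ell_d)_{d_0\le d\le D}$, let
$$H_N(\ell)=\max_{d_0\le a_1\le b_1\le\dots\le a_N\le b_N\le D}\ \sum_{k=1}^N(\ell_{b_k}-\ell_{a_k}).$$
Thus an ascent may span many features. The total height of all ascents is
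$$H(\ell)=\sup_NH_N(\ell)=\sum_d(\ell_{d+1}-\ell_d)_+ .$$

**Lemma 1.** *Suppose $A_{d_0}$ has rank $n$. For $y\in\mathbb R^n$, put $v_d=W_dy$ and $v_{D+1}=0$. Then the increments $v_d-v_{d+1}$, $d_0\le d\le D$, are pairwise orthogonal. In particular, $\|v_d\|$ and $\|W_d\|_F$ are nonincreasing in $d$.*

*Proof.* For $d\le d'\le D$, the vector $v_d-v_{d'}$ lies in the kernel of $A_{d'}$, and $v_{d'}$ lies in its row space. Hence $\langle v_d,v_{d'}\rangle=\|v_{d'}\|^2$. Expanding the inner product of two distinct increments now gives zero. ∎

## 4 Arbitrary Features

We first state the main theorem. It is proved at the end of the section.

**Theorem 2.** *Let $n\ge1$ and $N\ge2$.*

*(a) Every $\kappa$-admissible distribution satisfies*
$$H_N(L)\le\Psi\Big(\frac{\kappa-1}{\pi}(\ln N+5)\Big)L_{d_0}.$$
*The same inequality holds for $\widehat L$ on every training set with $\operatorname{rank}A_{d_0}=n$.*

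*(b) Let $d_0\ge n+3$ and $D=d_0+2N-1$. The supremum of $H_N(L)/L_{d_0}$ over $\kappa$-admissible distributions is at least*
$$\Psi\Big(\frac{\kappa-1}{\pi}\ln\frac N2\Big).$$

Most ascents in our example have nearly equal height. This lets us count ascents as well.

**Corollary 3.** *Fix $\kappa$, $n$ and $d_0\ge n+3$. Over all $D$ and all $\kappa$-admissible distributions, the largest number of nonoverlapping ascents of height at least $hL_{d_0}$ is*
$$(1+o(1))\,\frac{\kappa-1}{2\pi h}\ln\frac1h\qquad\text{as }h\to0 .$$

The lower bounds use the following description of all attainable shapes.

**Theorem 4 (Proof in Appendix B.1).** *Let $d_0\ge n+3$. A curve $\ell$ with $\ell_{d_0}=1$ is a limit of normalized curves $(L_d/L_{d_0})_d$ of $\kappa$-admissible distributions if and only if there are a diagonal matrix $\Delta\succeq0$ and a symmetric matrix $\Gamma$, indexed by $\{d_0,\dots,D\}$, such that*
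$$\Delta\preceq\Gamma\preceq\kappa\Delta,\qquad \ell_d=\sum_{i,j\ge d}\Gamma_{ij}\quad\text{for all }d.\tag{2}$$

The same shapes can be seen on a typical training set if features are revealed in groups. So they are not only effects of rare events on the expectation.

**Proposition 5 (Proof in Appendix B.2).** *Let $\ell$ satisfy (2), reindexed as $\ell_1=1,\ell_2,\dots,\ell_m$, and let $\eta>0$. There are an integer $M$ and an equal-weight mixture of two centered Gaussians on $\mathbb R^{mM}$, with condition number at most $\kappa$, such that*
$$\max_{j\le m}\big|\widehat L_{jM}/\widehat L_M-\ell_j\big|\le\eta$$
*with probability at least $1-2^{-n}-\eta$.*

We now set up the tools for Theorem 2. A **configuration** consists of pairwise orthogonal vectors $p_1,q_1,\dots,p_N,q_N$ and a symmetric matrix $B$ with $\|B\|\le1$. We also write $w_1,\dots,w_{2N}$ for these vectors in the listed order. Put
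$$S=S_B,\qquad p=\sum_kp_k,\qquad q=\sum_kq_k,$$
$$r_k=\sum_{j\ge k}(p_j+q_j),\qquad h_k=\|r_k-p_k\|_S^2-\|r_k\|_S^2 .$$
Here $r_k$ represents the estimator at the foot of the $k$-th ascent, and $h_k$ is the height of that ascent. A configuration is **uniform** if it lies in $\mathbb R^{2N}$ and $\|p_k\|=s/\sqrt N$, $\|q_k\|=t/\sqrt N$ for all $k$, where $s,t>0$ and $s^2+t^2=1$.

**Lemma 6.** *In every configuration,*
$$h_k=-\|p_k\|_S^2-2\sum_{j>k}\langle p_k,p_j\rangle_S+(\kappa-1)\sum_{j\ge k}p_k^\top Bq_j,\tag{3}$$
$$\sum_kh_k=-\|p\|_S^2+(\kappa-1)\sum_{k\le j}p_k^\top Bq_j.\tag{4}$$
*If the last sum is at most $\tau\|p\|\|q\|$, then $\sum_kh_k\le\Psi((\kappa-1)\tau)\|r_1\|^2$.*

*Proof.* We have $h_k=-\|p_k\|_S^2-2\langle p_k,r_k-p_k\rangle_S$. Orthogonality gives $-2\langle p_k,q_j\rangle_S=(\kappa-1)p_k^\top Bq_j$. This proves (3), and summing gives (4). The last claim follows from (1), since $S\succeq I$ and $\|p\|^2+\|q\|^2=\|r_1\|^2$. ∎

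**Lemma 7 (Proof in Appendix B.3).** *In every configuration with $N\ge2$,*
$$\sum_{k\le j}p_k^\top Bq_j\le\Big(\frac{\ln N}\pi+\frac32\Big)\|p\|\|q\| .$$

**Lemma 8 (Proof in Appendix B.4).** *For every $N\ge2$ and every choice of $s,t$, there is a uniform configuration with $Sp=p$, $Sq=q$, and*
$$\sum_{k\le j}p_k^\top Bq_j\ge\frac{st}\pi\ln\frac N2,\qquad Nh_k=\frac{(\kappa-1)st}{\pi}\ln\min(k,N+1-k)+O(\kappa).$$

### 4.1 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* (a) Fix the indices $a_k,b_k$ and a vector $y$. With $v_d=W_dy$ and $a_{N+1}=D+1$, put
$$p_k=v_{a_k}-v_{b_k},\qquad q_k=v_{b_k}-v_{a_{k+1}}.\tag{5}$$
By Lemma 1, these vectors form a configuration with $S=\Sigma$, $r_k=v_{a_k}$ and $r_k-p_k=v_{b_k}$. Moreover $\|r_1\|\le\|v_{d_0}\|\le\|v_{d_0}\|_\Sigma$. Since $3\pi/2<5$, Lemmas 6 and 7 give
$$\sum_k\big(\|v_{b_k}\|_\Sigma^2-\|v_{a_k}\|_\Sigma^2\big)\le\Psi\Big(\frac{\kappa-1}\pi(\ln N+5)\Big)\|v_{d_0}\|_\Sigma^2.\tag{6}$$
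Summing over $y=e_1,\dots,e_n$ gives the bound for $\widehat L$. Taking expectations with the indices fixed gives the bound for $L$.

(b) For $N=2$ there is nothing to prove. Otherwise choose $s,t$ attaining (1) at $x=\frac{\kappa-1}\pi\ln\frac N2$, and take the configuration of Lemma 8. Let $\Delta$ and $\Gamma$ be the Gram matrices of $w_1,\dots,w_{2N}$ in the Euclidean and $S$ inner products. They satisfy $\Delta\preceq\Gamma\preceq\kappa\Delta$. The curve defined by (2) starts at $\|p+q\|_S^2=1$ and has the $h_k$ among its increments. By (4),
$$\sum_kh_k\ge-s^2+xst=\Psi(x).$$
Now apply Theorem 4. ∎

*Proof of Corollary 3.* If there are $N$ such ascents, Theorem 2(a) and $\Psi(x)\le x/2$ give $Nh\le\frac{\kappa-1}{2\pi}(\ln N+5)$. This implies the upper bound.

For the lower bound, use Lemma 8 with $s=t=1/\sqrt2$. All but $O(N/\ln N)$ of the heights equal $(1+o(1))\frac{\kappa-1}{2\pi}\frac{\ln N}N$. For fixed $\epsilon\in(0,1)$, take $N=\lfloor(1-\epsilon)\frac{\kappa-1}{2\pi h}\ln\frac1h\rfloor$. These heights then strictly exceed $h$ when $h$ is small, and Theorem 4 applies as above. ∎

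**Remark 1 (Nonzero signal).** Inequality (6) holds for every label vector. Consider any square-integrable response, and let $\beta\in\mathbb R^D$ be its best linear predictor. The excess risk of $v_d=W_dy$ is $R_d=\|v_d-\beta\|_\Sigma^2$. The cross terms add $2\langle p,\beta\rangle_\Sigma$ to the left side of (6). Since $\|p\|_\Sigma\le\sqrt\kappa\,\|v_{d_0}\|_\Sigma$,
$$H_N(R)\le\Psi\Big(\frac{\kappa-1}\pi(\ln N+5)\Big)\|v_{d_0}\|_\Sigma^2+2\sqrt\kappa\,\|v_{d_0}\|_\Sigma\|\beta\|_\Sigma .$$
No linear model or noise assumption is needed.

**Remark 2 (Every pattern occurs for every $\kappa>1$).** In (2), take $\Delta=\operatorname{diag}(\epsilon^2,\dots,\epsilon^2,1)$ and $\Gamma=\frac{\kappa+1}2(\Delta+E)$. The only nonzero entries of $E$ are $E_{dD}=E_{Dd}=\mp\epsilon^2$ for $d<D$. For small $\epsilon$ the matrix inequalities hold, and
$$\ell_{d+1}-\ell_d=\tfrac{\kappa+1}2\,\epsilon^2(-1\pm2).$$
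After normalizing, Theorem 4 realizes any pattern of ascents and descents from dimension $n+3$ on.

## 5 Uncorrelated Features

The features in [3] have diagonal covariance. This alone makes the total height bounded, whatever the number of features.

**Theorem 9.** *(a) Every $\kappa$-admissible distribution with diagonal $\Sigma$ satisfies*
$$H(L)\le\Psi\big((\kappa-1)(n+\tfrac32)\big)L_{d_0}.$$
*The same inequality holds for $\widehat L$ on every training set with $\operatorname{rank}A_{d_0}=n$.*

*(b) Let $n\ge8$ and $d_0=2n+4$. The supremum of $H(L)/L_{d_0}$ over all $D$ and all such distributions is at least $\Psi((\kappa-1)(n-7))$.*

The reason is that a diagonal matrix, written in the basis of increments, has off-diagonal blocks of rank at most about $n$. The next two lemmas determine the effect of such a rank constraint.

**Lemma 10 (Proof in Appendix C.1).** *Suppose that in a configuration every block $(w_i^\top Bw_j)_{i\le l\le j}$, $1\le l\le2N$, has rank at most $r$. Then*
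$$\sum_{k\le j}p_k^\top Bq_j\le(r+\tfrac12)\|p\|\|q\| .$$

**Lemma 11 (Proof in Appendix C.2).** *Fix $m\ge1$, $\eta\in(0,1)$ and $s,t$. Put $\gamma=(1+4m\eta)^{-1}$ and $\lambda=\frac{\kappa+1}2-\frac{\kappa-1}2\gamma$. There are uniform configurations, one for each $N$, with the following properties.*

1. *$\|B\|<1$, and every block $(w_i^\top Bw_j)_{i\le l<j}$ has rank at most $2m+3$.*
2. *$\|r_1\|_S^2\to\lambda$ as $N\to\infty$.*
3. *The number $Nh_k$ depends only on $N-k$. As $N-k\to\infty$, it tends to a limit*
$$h_\infty\ge-\lambda s^2+(\kappa-1)\gamma(1-\eta)(2m-1)st .$$

The last tool turns a low-rank configuration into a distribution with diagonal covariance. It distorts the curve in an explicit way.

**Lemma 12 (Proof in Appendix C.3).** *For each $n\ge2$ there is a positive, increasing, concave $C^1$ function $\psi$ on $(0,\infty)$, with $\psi(0+)=0$, such that the following holds. Take a uniform configuration with $\|B\|<1$ whose blocks $(w_i^\top Bw_j)_{i\le l<j}$ have rank at most $n-2$. For $0\le i<2N$, put*
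$$v_i=\sum_{j>i}w_j,\qquad T_i=\|v_i\|^2,\qquad\ell_i=\psi(T_i)+\psi'(T_i)\big(\|v_i\|_S^2-T_i\big),$$
*and let $d_i=(i+2)(n+2)$. Then there are $\kappa$-admissible distributions with diagonal covariance for which $(L_{d_i}/L_{d_0})_i$ is arbitrarily close to $(\ell_i/\ell_0)_i$.*

*Proof of Theorem 9.* (a) Use the configuration (5), where now $B$ is diagonal. Fix $l<2N$, and write $w_l=v_{d'}-v_d$ as in (5).

For $i\le l$, both $w_i$ and $Bw_i$ are supported on the first $d$ coordinates. For $j>l$, the vector $w_j$ is a combination of estimators $v_{d''}$ with $d''\ge d$. Each of these lies in the row space of $A_{d''}$, so its first $d$ coordinates lie in the row space of $A_d$. Hence the block $(w_i^\top Bw_j)_{i\le l<j}$ has rank at most $n$. Adding the column $j=l$ gives rank at most $n+1$. For $l=2N$ the block has a single column.

Now repeat the proof of Theorem 2(a), with Lemma 10 in place of Lemma 7.

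(b) Let $m=\lfloor(n-5)/2\rfloor$, so that $2m+3\le n-2$ and $2m-1\ge n-7$. Choose $s,t$ attaining (1) at $x=(\kappa-1)(2m-1)$. Apply Lemma 12 to the configurations of Lemma 11.

Put $a=2k-2$ and $b=2k-1$. Then $T_b=(N-k+t^2)/N<T_a$. Concavity gives
$$\psi(T_b)-\psi(T_a)\ge\psi'(T_b)(T_b-T_a),\qquad\psi'(T_a)\le\psi'(T_b).$$
Since $\|v_a\|_S^2-T_a\ge0$, it follows that $\ell_b-\ell_a\ge\psi'(T_b)h_k$.

Fix $\alpha\in(0,1)$ and sum over $k\le(1-\alpha)N$. By property 3 and convergence of Riemann sums, the lower bound tends to $h_\infty(\psi(1)-\psi(\alpha))$ as $N\to\infty$. By property 2, $\ell_0\to\psi(1)+\psi'(1)(\lambda-1)$. The supremum in (b) is therefore at least
$$\frac{h_\infty\,(\psi(1)-\psi(\alpha))}{\psi(1)+\psi'(1)(\lambda-1)} .$$
Let $\alpha\to0$ and $\eta\to0$. Then $\gamma,\lambda\to1$, and we obtain $-s^2+xst=\Psi(x)$. ∎

## 6 Independent Features

For independent features with bounded kurtosis, the dependence on $n$ disappears too.

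**Theorem 13 (Proof in Appendix D).** *Consider a $\kappa$-admissible distribution with independent centered features.*

*(a) If every feature $X$ satisfies $\mathbb EX^4\le K(\mathbb EX^2)^2$, where $K\ge3$, then*
$$H(L)\le\big(2K(\kappa-1)-1\big)_+L_{d_0}.$$

*(b) If the features are Gaussian, then $H(L)\le(\kappa-2)_+L_{d_0}$.*

*Conversely, for every $n$ and $\kappa>2$, the supremum of $H_1(L)/L_{d_0}$ over $d_0$, $D$ and such Gaussian distributions is at least $\frac{(\kappa-2)^2}{4(\kappa-1)}$.*

In particular, independent Gaussian features can produce an overparametrized ascent exactly when the allowed variance ratio exceeds 2.

**Remark 3 (The original construction).** The features in [3] are centered Gaussians and equal-weight mixtures of $\mathcal N(0,\sigma^2)$, $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(-\mu,\sigma^2)$. Such a mixture has fourth cumulant $-2\mu^4/3$, so its kurtosis is at most 3. For every choice of parameters, that construction therefore satisfies $H(L)\le(6\kappa-7)_+L_{d_0}$.

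## 7 Conclusion

Any condition number above 1 allows every pattern of ascents and descents, but it strictly limits their heights. The largest total height grows logarithmically in the number of ascents for arbitrary features. It is linear in the sample size for uncorrelated features, and bounded for independent features of bounded kurtosis.

One intermediate case remains open. For independent centered features with no kurtosis bound and $\kappa\ge3$, our results place the largest total height between orders $\kappa$ and $n\kappa$. The examples for Theorem 9(b) use dependent features and rare large outliers, so they do not decide this case.

## A Prescribing the Covariance

Call a law **regular** if it is a centered finite mixture of possibly degenerate Gaussians, in each of which the first $n+2$ coordinates are centered and have nonsingular covariance.

Suppose the training rows are independent, and the first $n+2$ coordinates of each are centered Gaussian with covariance at least $cI$. Then
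$$\mathbb E\|W_d\|_F^2\le\mathbb E\|W_{n+2}\|_F^2\le n/c\qquad(d\ge n+2).\tag{7}$$
The first inequality is Lemma 1. For the second, the norm of column $i$ of $W_{n+2}$ is the reciprocal of the distance from row $i$ of $A_{n+2}$ to the span of the other rows. Given those rows, the distance is the norm of a centered three-dimensional Gaussian with covariance at least $cI$. Finally, $\mathbb E[1/\chi_3^2]=1$.

**Lemma 14.** *Let $\mu$ be regular and $S\succ0$. For some $c_0>0$ there are regular laws with covariance $c_0S$ whose losses $L_d$, for all $d\ge n+2$, are arbitrarily close to $c_0\,\mathbb E_\mu\operatorname{tr}(W_d^\top SW_d)$.*

*Proof.* Let $C$ be the covariance of $\mu$, and choose $c_0$ with $c_0S\succeq C+I$. For $\alpha\in(0,1)$, the law
$$(1-\alpha)\mu+\alpha\,\mathcal N\big(0,\alpha^{-1}(c_0S-(1-\alpha)C)\big)$$
has covariance $c_0S$. Its new component has covariance at least $I$. By (7), the expected loss given the component labels of the rows is bounded uniformly in $\alpha$. With probability $(1-\alpha)^n$, all rows come from $\mu$. Let $\alpha\to0$. ∎

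## B Proofs for Arbitrary Features

### B.1 Proof of Theorem 4

**Necessity.** Put $\Xi_i=W_i-W_{i+1}$, with $W_{D+1}=0$, and define
$$\Delta_{ij}=\mathbb E\operatorname{tr}(\Xi_i^\top\Xi_j)/L_{d_0},\qquad\Gamma_{ij}=\mathbb E\operatorname{tr}(\Xi_i^\top\Sigma\,\Xi_j)/L_{d_0}.$$
By Lemma 1 these are finite and $\Delta$ is diagonal. Then $I\preceq\Sigma\preceq\kappa I$ gives (2).

Any solution of (2) with $\ell_{d_0}=1$ has $\operatorname{tr}\Delta=\mathbf 1^\top\Delta\mathbf 1\le\mathbf 1^\top\Gamma\mathbf 1=1$. The solutions thus form a compact set, so (2) passes to limits.

**Sufficiency.** Adding a small multiple of $I$ to both $\Delta$ and $\Gamma$ and renormalizing, we may assume $\Delta\succ0$. Put $T_d=\sum_{i\ge d}\Delta_{ii}$. Choose a vector $a$, supported on coordinates $d_0,\dots,D$, whose truncations satisfy $\|a_{\le d}\|^2=1/T_d$.

The vectors $v_d=T_da_{\le d}$ satisfy $\langle v_d,v_{d'}\rangle=T_{d'}$ for $d\le d'$. With $v_{D+1}=0$, their increments $\xi_i=v_i-v_{i+1}$ therefore have Gram matrix $\Delta$ and form a basis for these coordinates. Define $S$ on these coordinates by $\langle\xi_i,\xi_j\rangle_S=\Gamma_{ij}$, and as the identity on the earlier ones. Then
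$$I\preceq S\preceq\kappa I,\qquad\ell_d=\|a_{\le d}\|_S^2/\|a_{\le d}\|^4.\tag{8}$$

Let $z$ be standard Gaussian on the first $n+2$ coordinates, and let $\alpha,\delta,\epsilon\in(0,1)$. Define a regular law $\mu$ as follows. With probability $1-\alpha$, take $x=z$. With probability $\alpha$, take $x=\epsilon(\delta z\pm a)$ with a fair sign. Let $J$ count the training rows of the second kind, and put $Y_d=\epsilon^2\operatorname{tr}(W_d^\top SW_d)$. By (7),
$$\mathbb E[Y_d\mid J=0]\le\kappa n\epsilon^2,\qquad\mathbb E[Y_d\mid J\ge2]\le\kappa n/\delta^2 .$$

Multiplying one row of a matrix of full row rank by $\epsilon$ divides the corresponding column of its pseudoinverse by $\epsilon$ and leaves the other columns unchanged. Hence, as $\epsilon\to0$,
$$\mathbb E[Y_d\mid J=1]\to\mathbb E\left\|\frac{\delta Qz\pm a_{\le d}}{\delta^2\|Qz\|^2+\|a_{\le d}\|^2}\right\|_S^2,$$
where $Q$ projects onto the orthogonal complement of the other rows. The vector inside the norm has Euclidean length at most $1/\|a_{\le d}\|$. By bounded convergence and (8), the right side tends to $\ell_d$ as $\delta\to0$.

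We have $\mathbb P(J=1)\sim n\alpha$ and $\mathbb P(J\ge2)=O(\alpha^2)$ as $\alpha\to0$. Letting $\epsilon\to0$, then $\alpha\to0$, then $\delta\to0$ gives $\mathbb E_\mu Y_d/(n\alpha)\to\ell_d$ for every $d$. Lemma 14 finishes the proof. ∎

### B.2 Proof of Proposition 5

As above, we may assume that (8) holds with $a\in\mathbb R^m$ and $S\in\mathbb R^{m\times m}$. Put $C_1=\epsilon^2aa^\top$ and $C_2=S-C_1$, with $\epsilon$ so small that $C_2\succeq I/2$. Mix $\mathcal N(0,C_1\otimes I_M)$ and $\mathcal N(0,C_2\otimes I_M)$ with equal weights. The covariance is $\Sigma=\frac12S\otimes I_M$.

Condition on the component labels $c_1,\dots,c_n$. Write $C^{[j]}$ for the leading $j\times j$ block of $C$, and put $A=A_{jM}$. As $M\to\infty$, the law of large numbers gives
$$\frac{AA^\top}M\to\operatorname{diag}\big(\operatorname{tr}C_{c_i}^{[j]}\big),\qquad\frac{2A\Sigma^{[jM]}A^\top}M\to\operatorname{diag}\big(\operatorname{tr}(C_{c_i}^{[j]}S^{[j]})\big).$$
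Since $\widehat L_{jM}=\operatorname{tr}\big((AA^\top)^{-2}A\Sigma^{[jM]}A^\top\big)$, we obtain
$$2M\widehat L_{jM}\to J\epsilon^{-2}\ell_j+O(n\kappa)$$
in probability, where $J$ counts the labels equal to 1. We have $J\ge1$ with probability $1-2^{-n}$. Choose $\epsilon$ small and then $M$ large. ∎

### B.3 Proof of Lemma 7

Write
$$\sum_{k\le j}p_k^\top Bq_j=\tfrac12p^\top Bq+\tfrac12Z,\qquad Z=\sum_{k,j}\operatorname{sgn}(2(j-k)+1)\,p_k^\top Bq_j.\tag{9}$$
Let $\theta_l=(2l-1)\pi/(2N)$. For odd $m$ with $|m|<2N$,
$$\operatorname{sgn}(m)=\frac1N\sum_{l=1}^N\frac{\sin m\theta_l}{\sin\theta_l}.$$
Indeed, for $m>0$ we have $\sin m\theta/\sin\theta=1+2\sum_{c=1}^{(m-1)/2}\cos2c\theta$, and $\sum_l\cos2c\theta_l=0$ for $0<c<N$.

For any $\theta$, the sum $\sum_{k,j}\sin((2(j-k)+1)\theta)\,p_k^\top Bq_j$ is the imaginary part of
$$e^{\mathrm i\theta}\Big(\sum_ke^{-2\mathrm ik\theta}p_k\Big)^{\!\top}B\Big(\sum_je^{2\mathrm ij\theta}q_j\Big).$$
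By orthogonality, its absolute value is at most $\|p\|\|q\|$. Thus $|Z|\le\Lambda\|p\|\|q\|$, where $\Lambda=\frac1N\sum_l\csc\theta_l$.

The terms $l=1$ and $l=N$ contribute at most 1 each to $\Lambda$. By convexity of $\csc$, the others contribute at most
$$\frac1\pi\int_{\pi/N}^{\pi-\pi/N}\csc\theta\,d\theta=\frac2\pi\ln\cot\frac\pi{2N}\le\frac2\pi\ln N .$$
Substituting in (9) proves the lemma. ∎

### B.4 Proof of Lemma 8

Let $P=\mathbf 1\mathbf 1^\top/N$ and $\Pi=I-P$. Let $T$ be the $N\times N$ matrix with $T_{kj}=\mathbf 1\{k\le j\}$, and let $C$ be the cyclic shift, $(Cu)_k=u_{k+1}$. For $u\perp\mathbf 1$ we have $(I-C)Tu=u$. Hence $\Pi T\Pi$ is the inverse of $I-C$ on $\mathbf 1^\perp$. Its eigenvalues there are
$$\frac1{1-e^{2\pi\mathrm il/N}}=\frac{\mathrm i\,e^{-\pi\mathrm il/N}}{2\sin(\pi l/N)},\qquad1\le l<N .$$
Let $F$ be the partial isometry in the polar decomposition of $\Pi T\Pi$. Then $\|F\|=1$, $F\mathbf 1=F^\top\mathbf 1=0$, and
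$$\sum_{k\le j}F_{kj}=\operatorname{tr}(F^\top\Pi T\Pi)=\sum_{l=1}^{N-1}\frac1{2\sin(\pi l/N)}\ge\frac N{2\pi}\sum_{l=1}^{N-1}\frac1{\min(l,N-l)}\ge\frac N\pi\ln\frac N2 .$$

In the orthonormal basis consisting of the normalized $p_k$ followed by the normalized $q_k$, set
$$B=\begin{pmatrix}P&F\\F^\top&P\end{pmatrix}.$$
This matrix fixes $p$ and $q$ and has norm 1 on their orthogonal complement. So $\|B\|=1$, $Sp=p$ and $Sq=q$. Since $p_k^\top Bq_j=stF_{kj}/N$, the first claimed estimate follows.

For the heights, Fourier inversion gives
$$F_{k,k+c}=\frac1N\sum_{l=1}^{N-1}\sin\frac{\pi l(2c+1)}N=\frac1N\cot\frac{\pi(2c+1)}{2N}.$$
In a sum over $c$, the terms $c$ and $N-1-c$ cancel. Also $\cot x=1/x+O(1)$ on $(0,\pi/2]$. Therefore
$$\sum_{j\ge k}F_{kj}=\frac1\pi\ln\min(k,N+1-k)+O(1).$$
The first two terms of (3) are $O(\kappa/N)$, which gives the second estimate. ∎

## C Proofs for Uncorrelated Features

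### C.1 Proof of Lemma 10

By homogeneity, assume $\|p\|=\|q\|=1$. Put $c_i=\|w_i\|$ and $\widehat B_{ij}=w_i^\top Bw_j/(c_ic_j)$, with $0/0=0$. Then $\|\widehat B\|\le1$, so each block $(\widehat B_{ij})_{i\le l\le j}$ has nuclear norm at most $r$. By (9), it suffices to prove
$$Z=\sum_{i\text{ odd},\ j\text{ even}}\operatorname{sgn}(j-i)\,c_ic_j\widehat B_{ij}\le2r .$$

Partition $[0,1)$ into consecutive half-open intervals $I_1,I_3,\dots$ of lengths $c_1^2,c_3^2,\dots$. Partition it again into $I_2,I_4,\dots$ of lengths $c_2^2,c_4^2,\dots$. Put $\phi_i=\mathbf 1_{I_i}/c_i$. For odd $i$ and even $j$, define
$$U_{ij}(x)=\int\phi_i(u)\,\phi_j(x-u)\,du .$$
The nonzero functions in each of the two families are orthonormal, so $\|U(x)\|\le1$. Moreover $\int_0^2U_{ij}(x)\,dx=c_ic_j$. Thus $Z=\int_0^2Z(x)\,dx$, where
$$Z(x)=\sum_{i\text{ odd},\ j\text{ even}}\operatorname{sgn}(j-i)\,U_{ij}(x)\widehat B_{ij}.$$

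Fix $x$. If $U_{ij}(x)\ne0$, then $x\in I_i+I_j$. So two nonzero entries $(i,j)$ and $(i',j')$ cannot have both $i<i'$ and $j<j'$. The intervals $[\min(i,j),\max(i,j)]$ belonging to nonzero entries therefore intersect pairwise. They have a common integer point $l$.

For $\alpha\le l\le\beta$, define
$$V_{\alpha\beta}=\begin{cases}U_{\alpha\beta}(x)&\alpha\text{ odd},\ \beta\text{ even},\\-U_{\beta\alpha}(x)&\alpha\text{ even},\ \beta\text{ odd},\\0&\text{otherwise}.\end{cases}$$
After permuting rows and columns, $V$ is a direct sum of a submatrix of $U(x)$ and a submatrix of $-U(x)^\top$. Hence $\|V\|\le1$. By symmetry of $\widehat B$ and duality of the spectral and nuclear norms,
$$Z(x)=\sum_{\alpha\le l\le\beta}V_{\alpha\beta}\widehat B_{\alpha\beta}\le r .$$
Integrating over $[0,2]$ finishes the proof. ∎

### C.2 Proof of Lemma 11

**The symbols.** For $\rho_l\in(1-\eta,1)$, $1\le l\le2m+1$, let
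$$\varphi_l(\theta)=\frac{1-\rho_l}{1-\rho_le^{\mathrm i\theta}}=(1-\rho_l)\sum_{j\ge0}\rho_l^{\,j}e^{\mathrm ij\theta}.$$
Put $g_l=\varphi_l$ for odd $l$ and $g_l=\overline{\varphi_l}$ for even $l$. Since $\operatorname{Re}(1/g_l)\ge1$, the values of $g_l$ lie in the disc with diameter $[0,1]$. So $|g_l|$, $|1-g_l|$ and $|1-2g_l|$ are at most 1. Define
$$f=g_1+2\sum_{l=2}^{2m-1}(-1)^{l-1}g_l-g_{2m},\qquad u=\operatorname{Re}g_{2m+1}.$$
Their Fourier coefficients $f_j,u_j$ are real and absolutely summable, and $u_j=u_{-j}$. We have
$$f(0)=0,\qquad u(0)=1,\qquad\sum_{j\ge0}f_j\ge(2m-1)(1-\eta).\tag{10}$$
For the last inequality, the terms of $f$ with odd $l$ have total coefficient $2m-1$ and are supported on $j\ge0$. Those with even $l$ have total coefficient $-(2m-1)$, and each such $g_l$ has mass $1-\rho_l<\eta$ on $j\ge0$.

Choose the $\rho_l$ inductively, together with angles $\pi=\theta_0>\theta_1>\dots>\theta_{2m}>\theta_{2m+1}=0$. Given $\rho_1,\dots,\rho_l$, choose $\theta_l$ so that $|g_j-1|\le\eta$ on $|\theta|\le\theta_l$ for all $j\le l$. Then choose $\rho_{l+1}$ so close to 1 that $|g_{l+1}|\le\eta$ on $\theta_l\le|\theta|\le\pi$.

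On $\theta_l\le|\theta|\le\theta_{l-1}$, replace $g_j$ by 1 for $j<l$ and by 0 for $j>l$. This changes $|f|+|u|$ by at most $(4m-1)\eta$. It turns $(f,u)$ into one of
$$(g_1,0),\qquad(\pm(1-2g_l),0),\qquad(1-g_{2m},0),\qquad(0,u).$$
Consequently $\gamma\sup(|f|+|u|)<1$.

**The configuration.** Let $\hat p_k,\hat q_k$ be the normalized vectors. Define the symmetric matrix $B$ by
$$\hat p_k^\top B\hat p_j=\hat q_k^\top B\hat q_j=\gamma u_{j-k},\qquad\hat p_k^\top B\hat q_j=\gamma f_{j-k}.$$
This is a finite section of a block Toeplitz operator whose Hermitian symbol has eigenvalues $\gamma(u\pm|f|)$. Hence $\|B\|<1$.

Consider a block whose rows precede its columns in the order $p_1,q_1,p_2,\dots$. A geometric sequence in $j-k$ gives a matrix of rank at most one. So the $pp$ and $qq$ parts each have rank at most 1, and the $qp$ part has rank at most $m$. The $pq$ part has rank at most $m+1$, where the extra 1 accounts for the possible single entry with $j=k$. This proves property 1.

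Next, by (10),
$$\|r_1\|_S^2=\frac{\kappa+1}2-\frac{\kappa-1}2\gamma\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)(u_j+2stf_j)\to\lambda,$$
which is property 2. Finally, (3) gives
$$Nh_k=-s^2\Big(\frac{\kappa+1}2-\frac{\kappa-1}2\gamma\sum_{|j|\le N-k}u_j\Big)+(\kappa-1)\gamma st\sum_{j=0}^{N-k}f_j .$$
Property 3 now follows from (10). ∎

### C.3 Proof of Lemma 12

**Step 1: A diagonal covariance.** For $0\le i<2N$, let
$$\mathcal F_i=\operatorname{span}(v_0,w_1,\dots,w_i),\qquad\mathcal G_i=\operatorname{span}(w_j:j>i).$$
The spaces $\mathcal F_i$ are nested and have dimension $i+1$. Since $\|B\|<1$, Gram–Schmidt gives invertible maps $U_\pm$ with $U_\pm^\top U_\pm=(I\pm B)/2$ that send each $\mathcal F_i$ onto the span of the first $i+1$ coordinate vectors.

Form groups $0,\dots,2N-1$ of $n+2$ coordinates each. Define $Ug$ by placing in group $i$ the $(i+1)$-st coordinate of $U_+g$, the $(i+1)$-st coordinate of $U_-g$, and $n$ spare zeros. Let $S'$ be diagonal, with entry $\kappa$ on the $U_-$ coordinates and 1 elsewhere. Then
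$$U^\top U=I,\qquad U^\top S'U=\tfrac12(I+B)+\tfrac\kappa2(I-B)=S .$$

**Step 2: Row spaces.** Let $P_i$ project onto groups $0,\dots,i$. It fixes $U\mathcal F_i$.

If $g\in\mathcal G_i$ is orthogonal to both $\mathcal F_i$ and $B\mathcal F_i$, then $U_\pm g\perp U_\pm\mathcal F_i$, and so $P_iUg=0$. On $\mathcal G_i$ these are at most $n$ independent linear conditions: two from $v_0$ and $Bv_0$, and at most $n-2$ from $Bw_1,\dots,Bw_i$. Hence $\dim P_iU\mathcal G_i\le n$.

Enlarge $P_iU\mathcal G_i$ to an $n$-dimensional space $\mathcal R_i$ by adding spare coordinate vectors from group $i$. Then $P_i\mathcal R_{i+1}\subseteq\mathcal R_i$.

Since $v_i\in\mathcal F_i\cap\mathcal G_i$, we have $Uv_i\in\mathcal R_i$. Since $v_0-v_i$ lies in $\mathcal F_i$ and is orthogonal to $\mathcal G_i$, we have $U(v_0-v_i)\perp\mathcal R_i$. Therefore $Uv_i$ is the orthogonal projection of $Uv_0$ onto $\mathcal R_i$.

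**Step 3: A deterministic design.** Let $Y_i$ be an $n$-row matrix on groups $0,\dots,i$ with row space $\mathcal R_i$. The inclusion in Step 2 gives $Y_{i+1}=[M_iY_i,\ C_i]$ for some square matrix $M_i$ and some $C_i$. Put
$$Y_0^\epsilon=Y_0,\qquad Y_{i+1}^\epsilon=[(M_i+\epsilon I)Y_i^\epsilon,\ C_i],\qquad X=Y_{2N-1}^\epsilon .$$
For small $\epsilon>0$, all the matrices $M_i+\epsilon I$ are invertible. The restriction $X_i$ of $X$ to groups $0,\dots,i$ then has rank $n$ and the same row space as $Y_i^\epsilon$. This row space tends to $\mathcal R_i$ as $\epsilon\to0$.

Let $y=XUv_0$, which is nonzero because $0\ne Uv_0\in\mathcal R_0$. The vector $u_i=X_i^+y$ is the projection of $Uv_0$ onto the row space of $X_i$. Hence, as $\epsilon\to0$,
$$\|u_i\|^2\to T_i,\qquad\|u_i\|_{S'}^2\to\|v_i\|_S^2.\tag{11}$$
Multiplying $X$ and $y$ on the left by the same invertible matrix does not change the $u_i$. We may thus assume $y=e_1$.

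**Step 4: Independent samples.** Fix $X$. Let $\mu_R$ be the regular Gaussian law of
$$\big(z,\ X^\top\operatorname{diag}(1,R,\dots,R)\,z'\big),$$
where $z\sim\mathcal N(0,I_{n+2})$ and $z'\sim\mathcal N(0,I_n)$ are independent. At dimension $d_i$ the design is
$$A=[E,\ Z\operatorname{diag}(1,R,\dots,R)X_i],$$
with independent standard Gaussian matrices $E$ and $Z$.

Write $Z=[Z_1,Z']$, where $Z_1$ is the first column. Let $\nu$ be a unit vector orthogonal to the columns of $Z'$, chosen as a function of $Z'$. Then $g=\nu^\top Z_1$ and $e=E^\top\nu$ are independent standard Gaussians. Put $\chi=\|e\|^2$.

Let $O_R$ be the invertible matrix whose first row is $\nu^\top$ and whose remaining rows are $R^{-1}Z'^+$. Split $X_i$ into its first row $X_i^{(1)}$ and the remaining rows $X_i'$. As $R\to\infty$,
$$O_RA\to A_\infty=\begin{pmatrix}e^\top&gX_i^{(1)}\\0&X_i'\end{pmatrix}.$$
The limit has full row rank almost surely. Therefore $A^+=(O_RA)^+O_R\to A_\infty^+e_1\nu^\top$.

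Put $T=\|u_i\|^2$. The vector $A_\infty^+e_1$ has the form $(\zeta,cu_i)$, where $(\zeta,c)$ minimizes $\|\zeta\|^2+c^2T$ subject to $e^\top\zeta+gc=1$. The minimum is $T/(g^2+\chi T)$, attained at $c=g/(g^2+\chi T)$. With $\widetilde S=I_{n+2}\oplus S'$, we get
$$\operatorname{tr}(W_{d_i}^\top\widetilde SW_{d_i})\to\frac T{g^2+\chi T}+\frac{g^2}{(g^2+\chi T)^2}\big(\|u_i\|_{S'}^2-T\big).$$
By Lemma 1, the left side is at most $\kappa\|E^+\|_F^2$, which is integrable by (7). So the expectations converge to
$$\psi(T)+\psi'(T)\big(\|u_i\|_{S'}^2-T\big),\qquad\text{where}\quad\psi(T)=\mathbb E\frac T{g^2+\chi T}.$$

The integrand defining $\psi$ is positive, increasing and concave in $T$. It is at most $1/\chi$, and its derivative is at most $1/(\chi T)$. Since $\mathbb E[1/\chi]<\infty$, differentiation under the expectation is valid and $\psi$ has the stated properties.

Combining this limit with (11), and applying Lemma 14 with the diagonal matrix $\widetilde S$, proves the lemma. ∎

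## D Proof for Independent Features

We prove Theorem 13.

**Adding one feature.** Condition on $A_d$ and put $W=A_d^+$. Let $b\in\mathbb R^n$ be the next column, whose entries have variance $\sigma^2$. Define
$$G=W^\top W,\qquad r=1+b^\top Gb,\qquad Q=b^\top G^2b .$$
Write the covariance of the first $d$ features as $I+(\kappa-1)C$, where $0\preceq C\preceq I$. Put $Y=b^\top GW^\top CWb$.

The kernel of $A_{d+1}$ is the orthogonal sum of $\ker A_d$ and the line through $\xi=(Wb,-1)$, and $\|\xi\|^2=r$. Hence $W_{d+1}=(I-\xi\xi^\top/r)W_d$. Expanding, and using that $\Sigma$ is diagonal, gives $\|W_d\|_F^2-\|W_{d+1}\|_F^2=Q/r$ and
$$\widehat L_{d+1}-\widehat L_d=-\frac{2(Q+(\kappa-1)Y)}r+\frac{Q\|\xi\|_\Sigma^2}{r^2}\le(\kappa-2)\frac Qr-2(\kappa-1)\frac Yr.\tag{12}$$
Until the summation step below, expectations are over $b$. Put $\delta=\mathbb E[Q/r]$.

**Gaussian features.** In an eigenbasis of $G$, sign symmetry shows that $M=\mathbb E[bb^\top/r]$ is diagonal with nonnegative entries. So $MG\succeq0$, and $\mathbb E[Y/r]=\operatorname{tr}(MGW^\top CW)\ge0$. The expectation of (12) is thus at most $(\kappa-2)\delta$.

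**Bounded kurtosis.** Put $\bar r=\mathbb Er$, and note that $\sigma^2\|G\|\le\bar r$. Let $K_0\le K$ be the kurtosis of the new feature. For $j=1,2$,
$$\operatorname{Cov}(b^\top G^jb,\,r)=\sigma^4\Big(2\operatorname{tr}G^{j+1}+(K_0-3)\sum_i(G^j)_{ii}G_{ii}\Big)\le(K-1)\sigma^4\operatorname{tr}G^{j+1}.$$
Here we used $0\le(G^j)_{ii}G_{ii}\le(G^{j+1})_{ii}$, which is Hölder's inequality for the spectral measure of $G$ at $e_i$. Since $\mathbb EQ=\sigma^2\operatorname{tr}G^2$, it follows that
$$\|G\|\operatorname{Var}(r)\le(K-1)\bar r\,\mathbb EQ,\qquad\mathbb E[Qr]\le K\bar r\,\mathbb EQ .$$
Cauchy–Schwarz gives $(\mathbb EQ)^2\le\delta\,\mathbb E[Qr]$, and so $\mathbb EQ\le K\bar r\delta$.

Next, $\mathbb EY=\sigma^2\operatorname{tr}(GW^\top CW)\ge0$, and $|Y|\le\|WGb\|\|Wb\|\le\sqrt{\|G\|Qr}$. Therefore
$$-\mathbb E\frac Yr\le\mathbb E\frac{Y(r-\bar r)}{r\bar r}\le\frac{\sqrt{\|G\|\,\delta\operatorname{Var}(r)}}{\bar r}\le\sqrt{K(K-1)}\,\delta\le\Big(K-\frac12\Big)\delta .$$
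The expectation of (12) is thus at most $(2K(\kappa-1)-1)\delta$.

**Summation.** Now average over $A_d$, and put $T_d=\mathbb E\|W_d\|_F^2$. We have shown that
$$L_{d+1}-L_d\le c\,(T_d-T_{d+1}),$$
with $c=2K(\kappa-1)-1$ in case (a) and $c=\kappa-2$ in case (b). The sequence $T_d$ is nonnegative and nonincreasing, and $T_{d_0}\le L_{d_0}$. Summing positive parts proves (a) and (b).

**The example.** Let $\kappa>2$ and $\alpha=(\kappa-2)/\kappa^2$. Take $d_0=m$ standard Gaussian features, followed by $\lfloor\alpha m\rfloor$ Gaussian features of variance $\kappa$. The mean of the inverse Wishart distribution gives $L_m=n/(m-n-1)$.

As $m\to\infty$ with $n$ fixed, $A_DA_D^\top/m\to(1+\alpha\kappa)I$ and $A_D\Sigma A_D^\top/m\to(1+\alpha\kappa^2)I$ in probability. By Fatou's lemma,
$$\liminf_{m\to\infty}\frac{L_D}{L_m}\ge\frac{1+\alpha\kappa^2}{(1+\alpha\kappa)^2}=1+\frac{(\kappa-2)^2}{4(\kappa-1)}.$$
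This proves the converse statement. ∎
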